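# Semiparametric Contextual Bandits with a Confounded Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semiparametric contextual bandits, an adversary adds a common baseline to the linear rewards of all actions, and this is known to cost essentially nothing. We let the adversary also multiply those rewards by a common factor in $[1-\rho,1+\rho]$. The best action is unchanged, and $\sqrt T$ regret remains possible in exponential time. In dimension $d$, with $\rho\approx d^{-\alpha}$ and $\alpha\le 1/2$, we give a polynomial-time algorithm with regret $\mathrm{poly}(d,\log T)\,T^{1/(1+2\alpha)}$, for adaptive contexts and any number of actions. At $\alpha=1/4$, the exponent $2/3$ is optimal for efficient algorithms under the bipartite planted clique conjecture. For every $\alpha$, the distance of the exponent from $1$ is optimal up to a factor $O(\log^2(1/\alpha))$ under a quantitative assumption on learning parity with noise.

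## 1 Introduction

A user of a recommendation service or a mobile health application is more engaged on some days than on others. Engagement is hard to model, but it affects all available actions alike, so one hopes to make good decisions without modeling it. Krishnamurthy, Wu and Syrgkanis (2018) justified this hope when engagement acts additively. Their algorithm, BOSE, runs in polynomial time and has $\tilde O(d\sqrt T)$ regret when an adversary shifts the rewards of a linear bandit in every round.

A shift is harmless because it leaves the ranking of the actions intact. So does a positive rescaling, and a user whose baseline fluctuates is unlikely to respond to every intervention with exactly the same strength. This suggests a question:

> *If the adversary may choose the origin of the reward scale for free, what does it cost to let it perturb the unit?*

With unlimited computation, it costs nothing. For polynomial-time learners, we show that the price appears in the exponent of $T$. It is governed by the size $\rho$ of the perturbation relative to the dimension.

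| Perturbation | Regret in polynomial time | Lower bound |
|---|---|---|
| $\rho\le 1/(4\sqrt{d+1})$ | $T^{1/2}$ | matching, unconditional |
| $\rho=d^{-1/4}\log^2 d$ | $T^{2/3+o(1)}$ | matching, from planted clique |
| $\rho\approx d^{-\alpha}$, $\alpha\le 1/2$ | $T^{1/(1+2\alpha)}$ | $T^{1-\tilde O(\alpha)}$, from noisy parity |
| $\rho$ a small constant | $T^{1-\Omega(1/\log d)}$ | $T^{1-\tilde O(1/\log d)}$, from noisy parity |

The table omits factors polynomial in $d$ and $\log T$.

The algorithm never estimates the unknown parameter. It maintains a sum-of-squares polynomial whose value at that parameter falls, on average, whenever a forecast is wrong. Each forecast is chosen so that the reward has no first-order effect on the determinant of the polynomial's Gram matrix. As a result, a polynomial of degree $2m$ needs only about $d^m$ exploration rounds and leaves a mistake rate of about $(4\rho)^{2m}$. Balancing the two gives the exponent.

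## 2 Preliminaries

In round $t\le T$, the learner sees a context $x_t=\{z_{t,a}\}_{a\in\mathcal A}\subset\mathbb R^d$, where $|\mathcal A|=K$. It picks $a_t$ and observes
$$r_t(a_t)=c_t\langle\theta,z_{t,a_t}\rangle+f_t+\xi_t .$$
Neither $c_t$ nor $f_t$ is observed. With $a_t^\star\in\arg\max_a\langle\theta,z_{t,a}\rangle$, the *gap* of action $a$ is $\langle\theta,z_{t,a_t^\star}-z_{t,a}\rangle$, and
$$\mathrm{Reg}(T)=\sum_{t=1}^T c_t\langle\theta,z_{t,a_t^\star}-z_{t,a_t}\rangle .$$

**Assumption 1 (Environment).** An adaptive adversary fixes $x_t$, $c_t$ and $f_t$ before the learner randomizes in round $t$. The noise $\xi_t$ has mean zero given these choices, the past and $a_t$.

**Assumption 2 (Boundedness).** The quantities $\|\theta\|_2$, $\|z_{t,a}\|_2$, $|f_t|$ and $|\xi_t|$ are at most $1$, and $|c_t-1|\le\rho$ for a known $\rho\in(0,1/8]$.

The case $c_t\equiv1$ contains the model of Krishnamurthy et al. We also let the law of the noise depend on the action, as it does for binary rewards. Throughout, $d\ge3$ and
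$$\alpha=\min\left\{\frac12,\ \frac{\log(1/(4\rho))}{\log(d+1)}\right\}.$$

**Related work.** Greenewald et al. (2017), Kim and Paik (2019), Kim, Kim and Oh (2025) and Kim (2026) also study additive confounders. Lykouris et al. (2020) introduced adversarial scaling for bandits without contexts. Lattimore (2021) allows a changing convex link, with an argument that gives no efficient algorithm. Kang et al. (2026) give efficient algorithms for a fixed unknown link and i.i.d. features.

With two actions, our problem resembles learning a halfspace to optimal error under Massart noise, which is hard (Nasser and Tiegel, 2022; Diakonikolas et al., 2022). Those constructions do not keep the mean label within a factor $1\pm\rho$ of a linear function.

Several of our ingredients have precedents. Choosing a forecast to cancel a first-order term is defensive forecasting (Vovk et al., 2005). Diakonikolas et al. (2020) use polynomials to certify that a halfspace is wrong, under distributional assumptions. Treating a tensor as a square matrix to save samples is familiar from tensor completion (Barak and Moitra, 2016). Our exploration probabilities are online leverage scores (Cohen et al., 2016), and elimination by levels goes back to Auer (2002). Planted clique reductions in statistics follow Berthet and Rigollet (2013), and our parity reduction uses the polynomial encoding of Shamir (1979).

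## 3 Algorithm and Results

### 3.1 Two Lower Bounds

The problem has no statistical obstacle. Rewards are linear in $(z_{t,a},1)$, and the greedy policy of some point in a $1/T$-net of the unit ball loses $O(1/T)$ per round. EXP4 (Auer et al., 2002) over this net, with the linear reward estimator described by Krishnamurthy et al., therefore has regret $\tilde O(d\sqrt T)$. The net is exponentially large, and we first give evidence that this inefficiency is necessary.

**Conjecture A (Bipartite planted clique; Brennan and Bresler, 2020).** Let $n$ and $d$ be polynomially related, with $k=o(\sqrt n)$ and $w=o(\sqrt d)$. No polynomial-time test distinguishes, with vanishing error, a uniform matrix in $\{\pm1\}^{n\times d}$ from one in which a uniformly random $k\times w$ submatrix has been overwritten by $+1$.

**Theorem 1.** *Assume Conjecture A and let $\rho=d^{-1/4}\log^2d$. For any constants $C,\eta>0$, no polynomial-time learner has $\mathbb E\,\mathrm{Reg}(T)\le d^CT^{2/3-\eta}$ for all $T$ and all large $d$. This holds even with $K=2$ and $f_t\equiv0$.*

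In the problem $\mathrm{LPN}(n,\beta)$, one receives independent samples $(A,y)\in\mathbb F_2^n\times\{\pm1\}$ with $A$ uniform. The task is to decide, with error at most $1/3$, whether $\mathbb E[y\mid A]=0$ or $\mathbb E[y\mid A]=\beta(-1)^{\langle A,S\rangle}$ for some $S$. When $\beta=2^{-n/p}$ and $2\le p\le\sqrt n$, the algorithm of Blum, Kalai and Wasserman (2003) takes time $2^{O(n/\log p)}$. We assume that this exponent is optimal up to a constant.

**Conjecture B (Noisy parity).** There is $c>0$ such that no algorithm, even a non-uniform one, solves $\mathrm{LPN}(n,2^{-n/p})$ in time $2^{cn/\log p}$ for infinitely many pairs with $2\le p\le\sqrt n$.

**Theorem 2.** *Assume Conjecture B. For every $C$ there is $C'$ with the following property. Suppose a learner runs in time $(dKT)^C$ and has $\mathbb E\,\mathrm{Reg}(T)\le d^CT^{1-\gamma}$ for all $T$, where $\gamma=\gamma(d,\rho)\in(0,1]$. Then for all large $d$,*
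$$\gamma\le C'\alpha\log^2(1/\alpha).$$
*This holds even with $K=2$, $f_t\equiv0$, i.i.d. contexts, and $c_t$ a fixed function of $x_t$.*

Conjecture B is strong, and less is needed for constant $\rho$. There it suffices that LPN with constant bias requires time $2^{\Omega(n/\log n)}$. To exclude constant $\gamma$, time $2^{\omega(\sqrt{n\log n})}$ suffices. The proofs are in Appendices A and B.

### 3.2 The Algorithm

We call the algorithm HOSE, for "Higher-Order Semiparametric Estimation." It combines a forecaster for reward differences with an elimination scheme. Enlarging $\rho$ if necessary, we assume that $4\rho=(d+1)^{-\alpha}$.

**Forecasting.** The forecaster has a resolution $\sigma\in(0,1]$ and a degree $m\ge1$. Given $x\in\mathbb R^d$ with $\|x\|_2\le2$, it predicts $u=\langle\theta,x\rangle$. A forecast $v$ is *accurate* for $u$ if
$$|u-v|\le\tfrac12\max\{\sigma,|v|\}.$$
When trained on $x$, the forecaster may request a *label*. This is a variable $y\in[-7,7]$ with conditional mean $cu$, where $c\in[1-\rho,1+\rho]$ is fixed before the request is decided.

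We identify a polynomial of degree at most $m$ in the variable $\vartheta\in\mathbb R^d$ with its coefficient vector in $\mathbb R^D$, where $D=\binom{d+m}{m}\le(d+1)^m$. We write $\langle\phi,\chi\rangle_{\Gamma^{-1}}=\phi^\top\Gamma^{-1}\chi$.

> **Algorithm 1: Forecaster$(\sigma,m)$.** Initialize $\Gamma=I_D$ and set $M=16/(\rho\sigma)$.
>
> *Predict$(x)$.* Return, by a fixed rule, a real $v$ with
> $$\big\langle(\langle\vartheta,x\rangle-v)^m,\ (\langle\vartheta,x\rangle-v)^{m-1}\big\rangle_{\Gamma^{-1}}=0.\tag{1}$$
>
> *Train$(x)$.*
> 1. Set $v=\text{Predict}(x)$, $h=\frac12\max\{\sigma,|v|\}$, and
> $$\phi=\Big(\frac{\langle\vartheta,x\rangle-v}{h}\Big)^m,\qquad \chi=\rho\Big(\frac{\langle\vartheta,x\rangle-v}{h}\Big)^{m-1}.$$
> 2. Set $\tau=4M^2(\|\phi\|_{\Gamma^{-1}}^2+\|\chi\|_{\Gamma^{-1}}^2)$, $q=\min\{1,\tau\}$ and $\omega=\min\{1,1/\tau\}$.
> 3. With probability $q$, request a label $y$ and set $\hat e=(y-v)/(q\rho h)$. Otherwise set $\hat e=0$.
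> 4. Add to $\Gamma$ the matrix
> $$\Delta=\omega\Big[\tfrac14(\phi\phi^\top+\chi\chi^\top)-\tfrac{\hat e}2(\phi\chi^\top+\chi\phi^\top)\Big].\tag{2}$$

We will see that $\Gamma$ stays positive definite. The left side of (1) is then a polynomial in $v$ of odd degree $2m-1$, so a root exists.

**Action selection.** An accurate forecast determines a difference only up to a constant factor. To rank many actions, we therefore forecast many linear combinations of a few differences and see which ones nearly cancel.

We use barycentric spanners (Awerbuch and Kleinberg, 2008). From any finite subset of $\mathbb R^d$, one can select $d$ elements in polynomial time, with repetition allowed, so that every element is a linear combination of them with coefficients in $[-2,2]$.

> **Algorithm 2: HOSE.** Set $R=T^{1/(1+2\alpha)}$, $J=\lceil\log_2(T/R)\rceil+1$, $G=300d$, $W_j=2^{1-j}$ and $\sigma_j=W_j/G$. Each level $0\le j<J$ has its own Forecaster$(\sigma_j,m_j)$, where $m_j$ is the least positive integer with $(d+1)^{m_j}\ge RW_j$.
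>
> In each round, omitting the index $t$, set $\mathcal A_0=\mathcal A$. For $j=0,\dots,J-1$:
> 1. Pick $a_0\in\mathcal A_j$ and a spanner $b_i=z_{a_i}-z_{a_0}$, $i\in[d]$, of $\{z_a-z_{a_0}:a\in\mathcal A_j\}$. Write $z_a-z_{a_0}=\sum_i\beta_{a,i}b_i$ with $|\beta_{a,i}|\le2$.
> 2. Call the level's Predict on every *probe* $(b_i-\lambda b_k)/2$, where $i,k\in[d]$ and $\lambda\in[-1,1]$ is a multiple of $1/G$. There are $N=d^2(2G+1)$ probes.
> 3. By linear programming, find $\hat u\in\mathbb R^d$ such that each forecast is accurate for the corresponding $(\hat u_i-\lambda\hat u_k)/2$. If there is none, set $\hat u=0$.
> 4. Give $a\in\mathcal A_j$ the score $\sum_i\beta_{a,i}\hat u_i$. Let $\mathcal A_{j+1}$ consist of the actions within $24d\sigma_j$ of the highest score.
>
> Choose one of the $JN$ level-probe pairs uniformly, and train that level on that probe. If no label is requested, play any action in $\mathcal A_J$.
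>
> If a label is requested, draw one of the action-weight pairs $(a_i,2)$, $(a_0,-2)$, $(a_k,-2\lambda)$, $(a_0,2\lambda)$ uniformly. Play the action and return the weight times the reward.

The four weights sum to zero, which removes $f_t$, as centering does in BOSE. For a probe $x$, the label has mean $c_t\langle\theta,x\rangle$ and magnitude at most $7$, as required.

### 3.3 The Main Result

**Theorem 3.** *Under Assumptions 1 and 2, HOSE runs in time polynomial in $d$, $K$ and $T$, and*
$$\mathbb E\,\mathrm{Reg}(T)=O\big(d^7\,T^{1/(1+2\alpha)}\log^4(dT)\big).$$
*Neither the implied constant nor the degree of the running time depends on $\rho$.*

**Comparison with Krishnamurthy et al. (2018).** Let $Z_t$ be the centered feature played in round $t$. In our model, the BOSE estimate acquires the extra term $(\lambda I+\sum_tZ_tZ_t^\top)^{-1}\sum_t(c_t-1)Z_tZ_t^\top\theta$. This need not vanish or be parallel to $\theta$, so their confidence bound no longer applies. When $c_t\equiv1$, BOSE has a much better dependence on $d$.

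**Comparison with misspecified linear bandits.** Even with $f_t\equiv0$, treating the scale as misspecification gives $\tilde O(d\sqrt T+\rho\sqrt d\,T)$ (Foster et al., 2020), which is linear in $T$. For a fixed action set, errors proportional to the gaps can be tolerated up to relative size about $1/d$ (Liu et al., 2023), later improved to order $1/\sqrt d$ (Liu et al., 2024). Those errors may vary across actions. For a common scale, Theorem 3 allows adaptive action sets and remains sublinear up to constant $\rho$.

**Summary.** Under the two conjectures, the best exponent in polynomial time is $1-\tilde\Theta(\alpha)$. The formula $1/(1+2\alpha)$ is sharp at $\alpha=1/4$ by Theorem 1, and at $\alpha=1/2$ by the usual $\Omega(\sqrt T)$ bound.

## 4 Proof Sketch

We describe the argument for two actions. Appendices C and D contain the complete proof. The main step is a guarantee for the forecaster.

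**Lemma 4.** *Train Algorithm 1 at most $T$ times on adaptively chosen inputs, and let $\Lambda=md(d+1)^m\sigma^{-2}\log(dT/\sigma)$. Then $\Gamma$ is always positive definite, and*

1. *the expected number of labels requested is $O(\Lambda)$;*
2. *the expected number of training calls with an inaccurate forecast is $O(\Lambda+T(4\rho)^{2m})$.*

The proof follows two potentials. The first is $\log\det\Gamma$. By (1), the label affects it only at second order, so it grows on average in proportion to $q$. This bounds the number of labels.

The second is $\psi^\top\Gamma\psi$, where $\psi$ lists the monomials of $\theta$. Its expected change is a polynomial in the normalized error $s=(u-v)/h$, with leading term about $-\frac34s^{2m}$. The adversary can overcome this term only when $|s|<4\rho$, and there the change is at most $(4\rho)^{2m}$. The potential is nonnegative, so mistakes are rare.

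With two actions, a round with gap about $W$ is settled at resolution about $W$, where each label or mistake costs $O(W)$. Ignoring factors polynomial in $d$ and $\log T$, that level contributes
$$\frac{(d+1)^m}{W}+TW(d+1)^{-2\alpha m}.$$
The choice $(d+1)^m\approx RW$ makes both terms $O(R)$.

**Extending to many actions.** The probes recover the reward differences up to a single common factor, and this is enough for elimination.

**Lemma 5.** *Suppose $\mathcal A_j$ contains $a^\star$, all its actions have gap at most $W_j$, and all forecasts at level $j$ are accurate. Then $\mathcal A_{j+1}$ contains $a^\star$, and all its actions have gap at most $W_{j+1}$.*

## 5 Discussion

Shifts and rescalings both preserve the optimal policy, and both are statistically harmless. Under the conjectures above, however, a rescaling of relative size about $d^{-1/4}$ already forces efficient learners from $\sqrt T$ to $T^{2/3}$.

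We have not determined the exact exponent away from $\alpha\in\{1/4,1/2\}$, and we have not optimized the power of $d$. The proof of Theorem 1 uses adaptivity, so a better exponent may be possible against oblivious adversaries.

## Appendix A. Proof of Theorem 1

Suppose such a learner exists. Set $B=d^{\lceil(C+2)/(3\eta)\rceil}$, $n=B^2$ and $T=B^3$, so that its expected regret is at most $n/d^2$. Also set
$$k=\lfloor B/\log d\rfloor,\quad w=\lfloor\sqrt d/\log d\rfloor,\quad n_0=\lfloor n/\sqrt d\rfloor,\quad g=1/(4d).$$
For large $d$, we have $k\le n_0/2$ and $\exp(-k^2/(32n_0))=o(1/d)$.

**The test.** Given $X\in\{\pm1\}^{n\times d}$, run one simulation for each column $j$. Each row $i$ receives a block of $B$ rounds with two actions.

- The safe action has feature $0$ and reward $0$.
- The risky action has feature $z_i$, obtained from row $i$ by replacing entry $j$ with $1$ and dividing by $d$. Its reward is $g(2X_{ij}-1)$.

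Once the learner plays the risky action, we say that row $i$ is *opened*. For the rest of that block, both features and both rewards are $0$. Thus each entry of column $j$ is used at most once.

Let $Y_j$ be the sum of $X_{ij}$ over the first $n_0$ opened rows, or over all of them if there are fewer. Report "planted" if $\max_jY_j\ge k/4$. The test runs in polynomial time.

**Uniform case.** The decision to open a row is made before its entry in column $j$ is used. So $Y_j$ is a simple random walk stopped within $n_0$ steps. By Azuma's inequality and a union bound, the test errs with probability $o(1)$.

**Planted case.** Let $U$ and $S$ be the planted rows and columns, and let $j=\min S$. Write $\bar X_i$ for the average of row $i$ over $S\setminus\{j\}$. By Hoeffding's inequality, $|\bar X_i|\le\rho/4$ for all $i\notin U$, except with probability $2n\,e^{-(w-1)\rho^2/32}=o(1)$. Condition on $U$, $S$ and any values of the other columns for which this holds. Define
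$$\theta=\frac14\Big(-e_j+\frac2{w-1}\mathbf 1_{S\setminus\{j\}}\Big).$$
Then $\|\theta\|_2\le1$ and $\langle\theta,z_i\rangle=g(2\bar X_i-1)$.

For $i\in U$, the risky reward is $g=\langle\theta,z_i\rangle$. For $i\notin U$, it has mean $-g=c\langle\theta,z_i\rangle$, where $c=1/(1-2\bar X_i)\in[1-\rho,1+\rho]$. The simulation is therefore a valid instance.

Each opened row outside $U$ costs $g$, and each unopened row in $U$ costs $gB$. The expected numbers of such rows are thus at most $4n/d=o(n_0)$ and $4B/d=o(k)$. By Markov's inequality, with probability $1-o(1)$ the learner opens at most $n_0$ rows, of which at least $k/2$ lie in $U$.

Each opened row in $U$ adds $1$ to $Y_j$. The other opened rows form a simple random walk, which stays above $-k/4$ for $n_0$ steps with probability $1-o(1)$. Hence $Y_j\ge k/4$ with probability $1-o(1)$, contradicting Conjecture A. ∎

## Appendix B. Proof of Theorem 2

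The idea is to approximate the indicator that a polynomial is zero in two ways. One is linear in a short feature vector, and the other is an average of parities.

**Parameters.** Since $\gamma\le1$, we may assume that $\alpha$ is below a small absolute constant. Let $p$ be the largest integer with $(24p/\rho)^{p+1}<d$, so that $p\ge2$. Choose $Q=2^\ell\in[12p/\rho,24p/\rho)$, and set
$$n=p^2\ell,\qquad\beta=Q^{-p}=2^{-n/p},\qquad\varepsilon=Q^{-2p},\qquad g=\beta/(4d).$$
Maximality of $p$ gives $(p+2)\log(24(p+1)/\rho)\ge\log d$. The logarithm on the left is $O(\ell)$. It is also $O(\log p\cdot\log(1/(4\rho)))$, because $\rho\le1/8$. Therefore
$$\log d=O(n/p)\qquad\text{and}\qquad p\log p=\Omega(1/\alpha).\tag{3}$$

Let $\mathbb F$ be the field of size $Q$, and let $\mathrm e(y)=(-1)^{\mathrm{Tr}\,y}$. The trace form is nondegenerate. After a linear change of coordinates, we may therefore write the LPN secret as $S_0,\dots,S_{p-1}\in\mathbb F^p$, a sample vector as $A_0,\dots,A_{p-1}\in\mathbb F^p$, and the parity as $\mathrm e(\sum_j\langle A_j,S_j\rangle)$.

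**Contexts.** Draw $X_0,\dots,X_{p-1}\in\mathbb F^p$ uniformly. Put $X(\zeta)=\sum_iX_i\zeta^i$, $S(\zeta)=\sum_jS_j\zeta^j$, and
$$P(\zeta)=\langle X(\zeta),S(\zeta)\rangle=\sum_{k=0}^{2p-2}P_k\zeta^k.$$
Let $\iota(X)=1$ if $P$ is the zero polynomial, and $\iota(X)=0$ otherwise. The event $\iota=1$ is defined by $2p-1$ homogeneous linear equations in $X$, so its probability is at least $\varepsilon$. The fraction $\nu(X)$ of points of $\mathbb F$ at which $P$ vanishes satisfies $|\nu-\iota|\le2p/Q$.

We use $Q^{p+1}+1\le d$ coordinates, indexed by $\{*\}\cup(\mathbb F\times\mathbb F^p)$. The safe action has feature $0$ and reward $0$. The risky feature and the parameter are
$$z(X)=\frac12\Big(e_*+\frac1Q\sum_{\zeta\in\mathbb F}e_{(\zeta,X(\zeta))}\Big),\qquad
\theta=2g\Big(-e_*+2\!\!\sum_{(\zeta,Y):\langle Y,S(\zeta)\rangle=0}\!\!e_{(\zeta,Y)}\Big).$$
Both have norm at most $1$, and $\langle\theta,z(X)\rangle=g(2\nu-1)$. The feature $z(X)$ determines $X$ and can be computed without $S$.

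**Rewards.** In each round, draw $\mu_0,\dots,\mu_{2p-2}\in\mathbb F$ uniformly, and form the $p\times p$ matrix $H_{ij}=\mu_{i+j}$. Its determinant is a nonzero polynomial of degree $p$ in $\mu$. By the Schwartz–Zippel lemma, $H$ is singular with probability at most $p/Q$.

If $H$ is singular, draw $X$ and $y\in\{\pm1\}$ uniformly. Otherwise take a fresh LPN sample $(A,y)$ and solve $A_j=\sum_iH_{ij}X_i$ for $X$. In both cases $X$ is uniform given $\mu$. Present the context $z(X)$, with risky reward $g(2y/\beta-1)$. The noise in this reward is at most $4g/\beta\le1$.

If the LPN labels are unbiased, the risky reward has mean $-g$. This is a valid instance with parameter $-2ge_*$ and $c_t=1$.

If they are noisy parities, then $\sum_j\langle A_j,S_j\rangle=\sum_k\mu_kP_k$ whenever $H$ is invertible. Hence $\mathbb E[y\mid X]=\beta\nu'$, where
$$\nu'=\mathbb E_\mu\Big[\mathrm e\Big(\sum_k\mu_kP_k\Big)\mathbf 1\{\det H\ne0\}\Big].$$
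Without the indicator, this expectation equals $\iota$. So $|\nu'-\iota|\le p/Q$. The mean reward is $g(2\nu'-1)=c(X)\langle\theta,z(X)\rangle$, with
$$|c(X)-1|=\frac{2|\nu'-\nu|}{|2\nu-1|}\le\frac{6p/Q}{1-4p/Q}\le\rho.$$
This instance is valid as well.

**The test.** Run the learner for $T=\lceil(100d^C/(g\varepsilon))^{1/\gamma}\rceil$ rounds. Its expected regret is at most $g\varepsilon T/100$, and $\varepsilon T\ge100$. Report "parity" if it plays the risky action at least $\varepsilon T/4$ times.

With unbiased labels, each risky play costs $g$, so the error probability is at most $0.04$.

With noisy parities, Chebyshev's inequality shows that at least $\varepsilon T/2$ rounds have $\iota=1$, except with probability $0.04$. A safe play in such a round costs at least $g/2$. There are thus at most $\varepsilon T/4$ such plays, except with probability $0.08$. The error probability is at most $0.12$.

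Since $1/(g\varepsilon)\le4d^4$, the running time is $d^{O(1/\gamma)}=2^{O(n/(p\gamma))}$, with constants depending only on $C$. Conjecture B forces $\gamma=O((\log p)/p)$ for all large $d$. By (3), this is $O(\alpha\log^2(1/\alpha))$. ∎

The remarks after Theorem 2 follow from the same reduction. Constant bias can be lowered to $\beta$ by flipping labels at random. For constant $\rho$ we have $\ell=\Theta(\log p)$, so $\log p=\Theta(\log n)$ and $n/p=\Theta(\sqrt{n\log n})$.

## Appendix C. Proof for the Forecaster

We prove Lemma 4. Expectations for a single call are conditional on the past, $x$ and $c$. Let $b\in\{0,1\}$ indicate a label request. Since $|y-v|/h\le14/\sigma+2\le16/\sigma$, we have $|\hat e|\le M/q$ when $b=1$. Also $\omega\tau=q$.

**Positivity.** Suppose $\Gamma\succ0$, and let $Z=\Gamma^{-1/2}\Delta\Gamma^{-1/2}$. Equation (1) gives $\langle\phi,\chi\rangle_{\Gamma^{-1}}=0$, so
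$$\operatorname{tr}Z=\frac\omega4\big(\|\phi\|_{\Gamma^{-1}}^2+\|\chi\|_{\Gamma^{-1}}^2\big)=\frac q{16M^2}.$$
By the triangle inequality and AM–GM,
$$\|Z\|_F\le\omega\Big(\frac14+\frac{|\hat e|}2\Big)\big(\|\phi\|_{\Gamma^{-1}}^2+\|\chi\|_{\Gamma^{-1}}^2\big)\le\frac q{16M^2}+\frac b{8M}\le\frac12.$$
Thus $\Gamma+\Delta\succ0$, and positivity follows by induction.

**Labels.** The last display gives $\mathbb E\|Z\|_F^2\le5q/(128M^2)$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the eigenvalues of $Z$:
$$\mathbb E\log\frac{\det(\Gamma+\Delta)}{\det\Gamma}\ge\operatorname{tr}Z-\mathbb E\|Z\|_F^2\ge\frac{3q}{128M^2}.\tag{4}$$

The coefficients of $(\langle\vartheta,x\rangle-v)/h$ have $\ell_1$ norm at most $6\sqrt d/\sigma$, and this norm is submultiplicative. Since $\mathbb E|\hat e|\le M$, we get $\mathbb E\operatorname{tr}\Delta\le2M(6\sqrt d/\sigma)^{2m}$. By AM–GM and Jensen's inequality, the final matrix satisfies
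$$\mathbb E\log\det\Gamma\le D\log\big(1+2TM(6\sqrt d/\sigma)^{2m}\big)=O\big(Dm\log(dT/\sigma)\big).$$
Now sum (4) over the calls. Because $4\rho\ge(d+1)^{-1/2}$, we have $M^2=O(d/\sigma^2)$. Hence $\mathbb E\sum q=O(\Lambda)$, which is the first claim.

**Mistakes.** Let $\psi\in\mathbb R^D$ list the monomials evaluated at $\theta$, so that $\|\psi\|_2^2\le D$. Put $s=(u-v)/h$. The forecast is inaccurate exactly when $|s|>1$. We have $\langle\psi,\phi\rangle=s^m$, $\langle\psi,\chi\rangle=\rho s^{m-1}$, and, when $q>0$,
$$\rho\,\mathbb E\hat e=\frac{cu-v}h=cs+(c-1)\frac vh.$$
Using $c\ge7/8$ and $|v|\le2h$ in (2),
$$\mathbb E\,\psi^\top\Delta\psi\le\omega\Big[-\frac58s^{2m}+2\rho|s|^{2m-1}+\frac{\rho^2}4s^{2m-2}\Big].$$
This also holds when $q=0$, since then $\Delta=0$ and $s=0$.

If $|s|\ge4\rho$, the bracket is at most $(-\frac58+\frac12+\frac1{64})s^{2m}\le-s^{2m}/10$. Otherwise it is at most $(4\rho)^{2m}$. As $4\rho<1$, in both cases
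$$\mathbb E\,\psi^\top\Delta\psi\le(4\rho)^{2m}-\frac\omega{10}\mathbf 1\{|s|>1\}.$$
The potential $\psi^\top\Gamma\psi$ starts at no more than $D$ and stays nonnegative. Summing over the calls gives
$$\mathbb E\sum\omega\,\mathbf 1\{|s|>1\}\le10D+10T(4\rho)^{2m}.$$
In every call, either $\omega=1$ or $q=1$. So $\mathbf 1\{|s|>1\}\le\omega\mathbf 1\{|s|>1\}+q$, and the second claim follows from the first. ∎

## Appendix D. Proof for the General Case

**Proof of Lemma 5.** Write $\sigma=\sigma_j$. We first observe that if one forecast $v$ is accurate for two numbers $g$ and $\hat g$, then
$$|\hat g-\kappa g|\le\sigma\quad\text{for some }\kappa\in[1/3,3].\tag{5}$$
Indeed, if $|v|\ge\sigma$, both numbers lie between $v/2$ and $3v/2$. Otherwise both are within $\sigma/2$ of $v$.

Let $u_i=\langle\theta,b_i\rangle$, so that $|u_i|\le W_j$. The vector $u$ is feasible in step 3, so the chosen $\hat u$ is feasible too. Let $k$ maximize $|u_k|$. The vector $b_k$ is itself a probe, with $i=k$ and $\lambda=-1$. By (5), we can fix $\kappa\in[1/3,3]$ with $|\hat u_k-\kappa u_k|\le\sigma$.

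For each $i$, some grid value $\lambda$ satisfies $|u_i-\lambda u_k|\le W_j/(2G)=\sigma/2$. Applying (5) to that probe gives $|\hat u_i-\lambda\hat u_k|\le7\sigma/2$. Therefore
$$|\hat u_i-\kappa u_i|\le|\hat u_i-\lambda\hat u_k|+|\hat u_k-\kappa u_k|+\kappa|\lambda u_k-u_i|\le6\sigma.$$
The score of each action $a$ is thus within $12d\sigma$ of $\kappa\langle\theta,z_a-z_{a_0}\rangle$. It follows that $a^\star$ survives, and that every survivor has gap at most $48d\sigma/\kappa\le144d\sigma\le W_j/2$. ∎

**Proof of Theorem 3.** Fix a round. Let $j^\star$ be the first level with an inaccurate forecast, or $J$ if there is none. All gaps are at most $W_0=2$. By Lemma 5, the actions in $\mathcal A_j$ have gap at most $W_j$ for every $j\le j^\star$.

The sets $\mathcal A_j$ are nested, and a label at level $j$ is obtained by playing an action in $\mathcal A_j$. The gap of the action played is therefore at most
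$$W_J+\sum_{j<J}W_j\Big(\mathbf 1\{\text{level }j\text{ has an inaccurate forecast}\}+\mathbf 1\{\text{level }j\text{ requests a label}\}\Big).$$
The training pair is drawn uniformly after all forecasts are fixed. So the expected number of rounds with an inaccurate forecast at level $j$ is at most $JN$ times the expected number of inaccurate training calls there. Writing $\Lambda_j$ for the value of $\Lambda$ at level $j$, Lemma 4 and $c_t\le9/8$ give
$$\mathbb E\,\mathrm{Reg}(T)=O\Big(TW_J+JN\sum_{j<J}W_j\big(\Lambda_j+T(4\rho)^{2m_j}\big)\Big).$$

By the choice of $J$, we have $TW_J\le R$. For $j<J$ we have $RW_j>R^2/T\ge1$, and so
$$RW_j\le(d+1)^{m_j}\le(d+1)RW_j.$$
The upper inequality gives $W_j\Lambda_j=O(d^4R\log^2(dT))$. The lower inequality and $\alpha\le1/2$ give
$$TW_j(4\rho)^{2m_j}\le TW_j(RW_j)^{-2\alpha}=RW_j^{1-2\alpha}\le2R.$$
Since $N=O(d^3)$ and $J=O(\log(dT))$, the regret bound follows.

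For the running time, each matrix $\Gamma$ has dimension at most $2(d+1)T$. A round consists of polynomially many matrix operations, spanner computations, linear programs and univariate root computations.

Exact roots are not needed. It suffices to find $v$, by bisection, with
$$|\langle\phi,\chi\rangle_{\Gamma^{-1}}|\le\frac{\|\phi\|_{\Gamma^{-1}}^2+\|\chi\|_{\Gamma^{-1}}^2}{100M}.$$
This lowers the right side of (4) by at most $q/(400M^2)$, and (1) is used nowhere else. Likewise, $\Gamma$ may be rounded upward in the semidefinite order by at most $I/T$ per call. This cannot decrease its determinant, and it adds at most $D$ in total to its trace and to $\psi^\top\Gamma\psi$. ∎

## References

- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
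- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
- Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.
- I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv preprint, 2020.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
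- K. Greenewald, A. Tewari, S. Murphy, P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.
- Y. Kang et al. Single index bandits: generalized linear contextual bandits with unknown reward functions. *ICLR*, 2026.
- G.-S. Kim, M. Paik. Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML*, 2019.
- S.-J. Kim. Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969, 2026.
- S.-J. Kim, G.-S. Kim, M. Oh. Experimental design for semiparametric bandits. *COLT*, 2025.
- A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. arXiv:1803.04204, 2018.
- T. Lattimore. Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444, 2021.
- C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. *UAI*, 2023.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
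- T. Lykouris, V. Mirrokni, R. Paes Leme. Bandits with adversarial scaling. arXiv:2003.02287, 2020.
- R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818, 2022.
- A. Shamir. How to share a secret. *CACM*, 1979.
- V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
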